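# The Cost of Truncating the Spectrum in Kernel Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained covariance and the kernel canonical correlation use one singular value of an empirical operator, whereas the kernel mutual information and the kernel generalised variance use them all. We determine what is lost by keeping only the $r$ largest. The kernels are bounded and held fixed as the sample grows, and the alternatives are local perturbations of independence spanned by $p$ functions of one variable and $q\ge p$ functions of the other. For $r\le p$, we prove that every almost everywhere continuous test based on $r$ leading singular values needs, in the worst case, at least of order $(p/r)^{1/3}$ times as many observations as a whole-spectrum test with suitable kernels. This holds for every choice of kernels, and an explicit test attains the bound up to a constant. The proof bounds the Fisher information about scale in the truncated singular value decomposition of a weighted and shifted Gaussian matrix.

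**Keywords:** independence, constrained covariance, kernel mutual information, asymptotic efficiency, random matrix

## 1. Introduction

Kernel dependence functionals differ in how much of the spectrum they use. The constrained covariance (COCO) of Gretton et al. (2005b) and the kernel canonical correlation (KCC) of Bach and Jordan (2002) are largest singular values. The kernel mutual information (KMI) and kernel generalised variance (KGV), from the same two papers, involve every singular value, as does the Hilbert-Schmidt criterion (HSIC) of Gretton et al. (2005a). Gretton et al. (2005b, Section 6.1) found the whole-spectrum functionals superior in their experiments, and left a formal explanation open. Their independence theorems cannot supply one, since these apply equally to both kinds of functional.

We give an explanation in terms of testing, and show that no choice of kernels closes the gap. Table 1 summarises the result.

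| Singular values used | Examples | Observations needed, times $\chi^2$ |
|---|---|---|
| Largest | COCO, KCC | $\sqrt{pq}\;p^{1/3}$ |
| $r$ largest, $r\le p$ | Truncated KMI or KGV | $\sqrt{pq}\,(p/r)^{1/3}$ |
| All | KMI, KGV, HSIC | $\sqrt{pq}$ |

Table 1: Order of the worst-case sample size against a $p\times q$ family of alternatives, $p\le q$, as their $\chi^2$ divergence from independence tends to zero. Each row is optimised over fixed bounded kernels and over decision rules.

The closest earlier work concerns sample covariance matrices. Onatski et al. (2014) show that increasing functions of a fixed number of leading eigenvalues miss weak spikes which the likelihood ratio partly detects. Dobriban (2017) establishes the advantage of using all eigenvalues under a correlated null. Ke (2016) exhibits alternatives with many weak spikes against which the largest eigenvalue is powerless and the trace is consistent. Hansen et al. (2026) prove local optimality of Frobenius tests against dense alternatives.

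In each of these studies the matrix is given. Our lower bound must also allow the statistician to reweight rows and columns through the kernels, in any dimension, and then to combine a growing number of singular values as desired. Edge universality theorems for weighted matrices (Yang, 2019) impose regularity conditions that arbitrary kernels need not meet, so we argue directly.

Section 2 defines the testing problem and states the main result, Theorem 4. Section 3 derives the lower bound from an inequality for Gaussian matrices, Theorem 5. Section 4 constructs a matching test, and obtains the rates for smooth alternatives in the Gaussian sequence model. The longer proofs are in Appendix A.

## 2. Spectral Tests of Independence

In this section, we describe the alternatives and their Gaussian limit, and then define the threshold to be computed. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

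### 2.1 Local Alternatives

Let $k,l$ be bounded measurable kernels on separable metric spaces, with separable reproducing kernel Hilbert spaces $\mathcal F,\mathcal G$. Given $m$ i.i.d. pairs, let $\widehat C$ be either the empirical covariance operator $\widehat C_{xy}$, or the correlation operator
$$(\widehat C_{xx}+\kappa)^{-1/2}\,\widehat C_{xy}\,(\widehat C_{yy}+\kappa)^{-1/2}$$
with fixed $\kappa>0$. Then $\sigma_1(\widehat C)$ is COCO or the KCC, respectively.

**Definition 1 (Local alternatives)** *Fix marginals $\mathbf P_x,\mathbf P_y$, and bounded, centred, orthonormal systems $e_1,\dots,e_p\in L^2(\mathbf P_x)$ and $f_1,\dots,f_q\in L^2(\mathbf P_y)$, with $p\le q$. For $H\in\mathbb R^{p\times q}$ and large $m$, let $\mathbf P_m^H$ have density*
$$1+m^{-1/2}\sum_{i,j}H_{ij}e_i(x)f_j(y)$$
*with respect to $\mathbf P_x\otimes\mathbf P_y$.*

For instance, this describes all local dependence in a $(p+1)\times(q+1)$ contingency table. The $\chi^2$ divergence from independence is $\|H\|_F^2/m$, and the mutual information is asymptotically half of this. At a given strength of dependence, $\|H\|_F^2$ is therefore proportional to the sample size.

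Complete both systems to orthonormal bases of the centred $L^2$ spaces, and pad $H$ with zeros.

**Lemma 2 (Gaussian limit)** *There are Hilbert-Schmidt operators $A,B$, not depending on $H$, such that under $\mathbf P_m^H$,*
$$\sqrt m\,\widehat C\ \Longrightarrow\ A(Z_\infty+H)B^* \tag{1}$$
*in the space of Hilbert-Schmidt operators. Here $Z_\infty$ is an array of independent standard Gaussians.*

**Proof** Put $Ae=\mathbf E[e(x)k(x,\cdot)]$ and $Bf=\mathbf E[f(y)l(y,\cdot)]$ for centred $e,f$. Under independence, the tensor product of the centred features is bounded and has the covariance of $AZ_\infty B^*$. Its covariance with the score $\sum H_{ij}e_if_j$ is $AHB^*$. Empirical centring changes $\widehat C_{xy}$ by $O_P(1/m)$. The Hilbert space central limit theorem and Le Cam's third lemma give (1). For the correlation operator, replace $A$ by $(C_{xx}+\kappa)^{-1/2}A$, and likewise for $B$. ■

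### 2.2 The Detection Threshold

**Definition 3 ($r$-spectral tests)** *An $r$-spectral test rejects with probability $\varphi(\sqrt m\,\sigma_1(\widehat C),\dots,\sqrt m\,\sigma_r(\widehat C))$, where $\varphi:\mathbb R^r\to[0,1]$ is measurable, and continuous almost everywhere for the limiting null law.*

*Fix $0<\alpha<\beta<1$. The threshold $\Delta_r$ is the infimum of those $\Delta$ for which some kernels and some $r$-spectral test have limiting size at most $\alpha$, and limiting power at least $\beta$ for every $H$ with $\|H\|_F^2\ge\Delta$.*

The kernels and $\varphi$ may depend on the marginals and on the $e_i,f_j$. Estimated critical values give the same limiting power, provided they converge in probability under the null to a continuity point of the statistic's limit law.

**Theorem 4 (The cost of truncation)** *There are constants $c,C>0$, depending only on $\alpha,\beta$, such that for every family in Definition 1 and every $1\le r\le p$,*
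$$c\,\sqrt{pq}\,(p/r)^{1/3}\ \le\ \Delta_r\ \le\ C\,\sqrt{pq}\,(p/r)^{1/3}.$$

For comparison, take the projection kernels
$$k(x,x')=\sum_{i\le p}e_i(x)e_i(x'),\qquad l(y,y')=\sum_{j\le q}f_j(y)f_j(y'). \tag{2}$$
Up to a constant factor, the limit (1) is then $Z+H$, with $Z$ a standard Gaussian $p\times q$ matrix. The KMI and KGV have the form $-\frac12\sum_i\log(1-\sigma_i(\widehat C)^2/a^2)$. When the scale $a$ tends to a positive constant, they and HSIC converge, after multiplication by $m$, to multiples of $\|Z+H\|_F^2$. This variable has mean $pq+\|H\|_F^2$ and variance $2pq+4\|H\|_F^2$. Thus $\|H\|_F^2\ge C\sqrt{pq}$ suffices for all three.

## 3. A Lower Bound for All Kernels

Averaging over a Gaussian $H$ inflates the variance of one $p\times q$ block of $Z_\infty$. We first bound the information about this variance in the leading singular values, and then apply the bound to testing.

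### 3.1 Information in the Leading Singular Values

Write $[X]_r=\sum_{i\le r}\sigma_iu_iv_i^\top$ for the truncated singular value decomposition of $X$.

**Theorem 5 (Information in a truncated decomposition)** *Let $1\le r\le p\le q$. Let $A\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{n\times q}$ be injective, let $Z$ be a standard Gaussian $p\times q$ matrix, and let $X_0$ be an independent $n\times n$ matrix with a Lebesgue density. Then $X=X_0+AZB^\top$ satisfies*
$$\operatorname{var}\Big(\mathbf E\big[\|Z\|_F^2\ \big|\ [X]_r\big]\Big)\ \lesssim\ pq\,(r/p)^{2/3}. \tag{3}$$

The left side is the Fisher information in $[X]_r$ about the log-scale of $Z$. The information in $Z$ itself is $2pq$. The bound does not depend on $n$, $A$, $B$ or $X_0$, and it allows the singular vectors to be observed as well.

The proof, in Appendix A.1, integrates by parts along a vector field that preserves $[X]_r$ and is close to a dilation of $Z$. The error is governed by the number of singular values just below $\sigma_r$, which the next lemma controls.

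Put $W(Y)=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$. For a symmetric matrix $M$ with eigenvalues $\mu_j$, let $\operatorname{neg}M$ count the negative ones, and define the smoothed count
$$\nu(M)=\sum_j\frac1{1+\max(\mu_j,0)^2}\ \ge\ \operatorname{neg}M .$$
A pair $\tau=(\tau_1,\tau_2)$ also denotes the matrix $\operatorname{diag}(\tau_1I,\tau_2I)$, and $M_\tau=\tau^{-1/2}M\tau^{-1/2}$.

**Lemma 6 (Eigenvalues do not crowd the edge)** *There is an absolute constant $C_0\ge1$ with the following property. Let $D$ be a symmetric invertible matrix with invertible diagonal blocks of sizes $p\le q$, and let $M=D-W(Z)$ with $Z$ standard Gaussian. Suppose that $r\ge1$,*
$$\mathbf P(\operatorname{neg}M\le r)\ge\varepsilon\qquad\text{and}\qquad\rho_0:=C_0\,r\,\varepsilon^{-1/8}\le p/4 .$$
*Then there are deterministic $\tau_1,\tau_2>0$ such that*
$$\tau_1\tau_2\gtrsim\rho_0^{4/3}p^{-1/3},\qquad\|\nu(M_\tau)\|_{L^6}\lesssim\rho_0 .$$

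This lemma is proved in Appendix A.2.

### 3.2 Proof of the Lower Bound in Theorem 4

Let $\pi(\theta)$ be the rejection probability in the limit (1) when $H=0$ and the leading $p\times q$ block $Z$ of $Z_\infty$ is multiplied by $e^\theta$. We claim that
$$\pi(\theta)-\pi(0)\ \lesssim\ \theta\sqrt{pq}\,(r/p)^{1/3},\qquad\theta\ge0. \tag{4}$$

Suppose first that the operator is $X_0+e^\theta AZB^\top$, with $X_0,A,B$ as in Theorem 5. Differentiating the Gaussian density gives $\pi'(\theta)=\mathbf E[\varphi\cdot(\|Z\|_F^2-pq)]$. Now (4) follows from the Cauchy-Schwarz inequality and Theorem 5, applied with $e^\theta A$.

In general, let $X_0$ collect the entries outside the block. Keep the first $n$ coordinates in $\mathcal F$ and $\mathcal G$, padding with zeros if necessary. Add $n^{-2}$ times an independent standard Gaussian matrix to $X_0$, and perturb the two factors of $Z$ by at most $1/n$ to make them injective. The singular values converge in probability as $n\to\infty$. Rescaling $Z$ preserves null sets, so $\varphi$ is almost surely continuous at the limit. Hence (4) holds in general.

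Choose $t=t(\alpha,\beta)\in(0,1)$ such that
$$\mathbf P(t\le\chi^2_d/d\le1/t)\ge(\alpha+\beta)/(2\beta)\quad\text{for all }d\ge1.$$
Let $H$ have independent $N(0,a^2)$ entries, where $a^2=\Delta/(tpq)$. The average power is $\pi(\theta)$, with $\theta=\frac12\log(1+a^2)\le a^2/2$. If the power is at least $\beta$ throughout the shell
$$\Delta\le\|H\|_F^2\le\Delta/t^2, \tag{5}$$
then $\pi(\theta)\ge(\alpha+\beta)/2$. Since $\pi(0)\le\alpha$, inequality (4) gives $\Delta\gtrsim t(\beta-\alpha)\sqrt{pq}\,(p/r)^{1/3}$. ■

## 4. Attaining the Bound

We now show that a test based on $F_r=\sigma_1+\dots+\sigma_r$, with the kernels (2), is optimal up to a constant. For $r=1$ it is a threshold test on COCO.

### 4.1 Proof of the Upper Bound in Theorem 4

**Lemma 7 (Fluctuations of the partial sum)** *For a standard Gaussian $p\times q$ matrix $Z$ and $r\le p\le q$,*
$$\omega:=\frac{\sqrt{\operatorname{var}F_r(Z)}}{\mathbf EF_r(Z)}\ \lesssim\ r^{-1/3}p^{-1/6}q^{-1/2}.$$

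The proof is in Appendix A.3. For comparable dimensions, Ke (2016) uses a similar bound with an additional subpolynomial factor.

Put $\lambda^2=10/\min(\alpha,1-\beta)$, and accept on the set
$$\mathcal K=\big\{Y:\ F_r(Y)\le(1+\lambda\omega)\,\mathbf EF_r(Z),\ \ \|Y\|\le\lambda\sqrt q\,\big\}.$$
This set is convex and invariant under orthogonal maps on either side. Since $\mathbf E\|Z\|^2\le5q$, the size is at most $6/\lambda^2\le\alpha$.

Let $\psi(H)=\mathbf P(Z+H\in\mathcal K)$. If $\|H\|>2\lambda\sqrt q$, then $\psi(H)\le5/\lambda^2\le1-\beta$. We may therefore assume $\|H\|\le2\lambda\sqrt q$.

By Prékopa's theorem, $\psi$ is log-concave. Every square contraction $R$ is a convex combination of orthogonal matrices, so $\psi(HR)\ge\psi(H)$. Take $R=G/(\lambda\sqrt q)$, with $G$ a standard Gaussian $q\times q$ matrix. This is a contraction with probability at least $1/2$, and so
$$\psi(H)\le2\,\mathbf E\psi(HR)=2\,\mathbf P(\Sigma^{1/2}Z\in\mathcal K),\qquad\Sigma=I+\frac{HH^\top}{\lambda^2q}.$$

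Cordero-Erausquin et al. (2004) prove that the standard Gaussian measure of $\operatorname{diag}(e^{t_1},\dots,e^{t_N})\mathcal K$ is log-concave in $(t_1,\dots,t_N)$, for every symmetric convex $\mathcal K\subset\mathbb R^N$. The last probability is thus a symmetric log-concave function of the logarithms of the eigenvalues of $\Sigma$. Replacing these by their average cannot decrease it:
$$\psi(H)\le2\,\mathbf P(e^\theta Z\in\mathcal K),\qquad\theta=\frac{\log\det\Sigma}{2p}.$$

The eigenvalues of $\Sigma$ lie in $[1,5]$, whence $\|H\|_F^2/(6\lambda^2pq)\le\theta<1$. Suppose $\|H\|_F^2\ge18\lambda^3pq\,\omega$. Then $3\lambda\omega\le\theta<1$, which implies $e^\theta\ge(1+\lambda\omega)/(1-\lambda\omega)$. Chebyshev's inequality gives $\psi(H)\le2/\lambda^2\le1-\beta$. Finally, $pq\,\omega\lesssim\sqrt{pq}\,(p/r)^{1/3}$ by Lemma 7. ■

### 4.2 Smooth Alternatives

In the Gaussian limit, our bounds are uniform in $A$ and $B$. In the corresponding sequence model, we may therefore let these depend on $m$. Consider observations $Y_{ij}=h_{ij}+m^{-1/2}Z_{ij}$, $i,j\ge1$, where
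$$\sum_{i,j}\max(i,j)^{2s/d}h_{ij}^2\le1. \tag{6}$$
This models dependence of Sobolev smoothness $s>0$ between two $d$-dimensional variables.

**Corollary 8 (Rates in the Gaussian sequence model)** *Let $1\le r\le m^{d/(2s+d)}$. Consider size $\alpha$ tests of $h=0$ that are almost everywhere continuous functions of the $r$ leading singular values of $AYB^*$. The test and the Hilbert-Schmidt operators $A,B$ may depend on $m$. The smallest separation $\|h\|_F$ at which such a test has power $\beta$ uniformly over (6) is of order*
$$\epsilon_*=(m\,r^{1/3})^{-3s/(6s+4d)},$$
*with constants depending on $\alpha,\beta,s,d$.*

**Proof** Take $p=q=\lceil\epsilon_*^{-d/s}\rceil$. Then $p\ge r$ and $m\epsilon_*^2\asymp p^{4/3}r^{-1/3}$. The squared norm of $h$ outside the leading block is at most $\epsilon_*^2$, so Section 4.1 gives the upper bound. For $\Delta=cm\epsilon_*^2$ with $c$ small, every $h=H/\sqrt m$ from the shell (5) satisfies (6), so Section 3.2 gives the lower bound. ■

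In this model, the best rate for one singular value is thus $m^{-s/(2s+4d/3)}$. The usual minimax rate $m^{-s/(2s+d)}$, which HSIC attains in the sampling model (Albert et al., 2022), requires of order $m^{d/(2s+d)}$ singular values.

## 5. Conclusions and Outlook

Against $p\times q$ local alternatives, COCO and the KCC need at least of order $p^{1/3}$ times as many observations as the best whole-spectrum tests, whichever fixed bounded kernels are used. To lose only a constant factor, a test must retain a fixed fraction of $p$ singular values.

These are worst-case statements, and a largest singular value can still do well against low-rank dependence. We have also treated kernels that vary with $m$ only in the Gaussian sequence model. It remains open whether Corollary 8 holds for i.i.d. samples and arbitrary sequences of kernels, where the empirical operator need not be close to Gaussian.

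## Appendix A. Proofs

Notation introduced in each subsection is local to it. The index $a\in\{1,2\}$ labels the two diagonal blocks.

### A.1 Proof of Theorem 5

Put $\xi=\|Z\|_F^2-pq$. Since $\mathbf E\xi^2=2pq$, we may assume that $r/p$ is below a small absolute constant. Let $\mathcal S$ be the $\sigma$-algebra generated by $[X]_r$ and $X_0$. It suffices to bound $\mathbf E(\mathbf E[\xi|\mathcal S])^2$. We do this conditionally on almost every value of $X_0$.

**The conditional law.** As $X$ has a density, its singular values are almost surely distinct. Let $\mathcal U\subset\mathbb R^p$ be the orthogonal complement of $\{A^\top u_i\}_{i\le r}$, and $\mathcal V\subset\mathbb R^q$ that of $\{B^\top v_i\}_{i\le r}$. Their dimensions are $p'\ge p-r$ and $q'\ge q-r$.

Write $Z=Z'+Z''$, where $Z'=P_{\mathcal U}ZP_{\mathcal V}$, and regard $Z'$ as a $p'\times q'$ matrix. Injectivity of $A,B$ implies that $\mathcal S$ determines $Z''$. With $L=\operatorname{diag}(A|_{\mathcal U},B|_{\mathcal V})$, the matrix $Y=W(X-[X]_r)$ equals $LW(Z')L^\top$ plus an $\mathcal S$-measurable term.

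Given $\mathcal S$, the matrix $Z'$ has density proportional to
$$e^{-\Theta(Z')}:=e^{-\|Z'\|_F^2/2}\prod_{i\le r}\det(\sigma_i-Y)\quad\text{on}\quad\Omega=\{Z':Y\prec\sigma_rI\}. \tag{7}$$
To see this, recall that the singular value decomposition of a real square matrix has Jacobian $\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Lebesgue measure therefore splits into a measure for $[X]_r$ and Lebesgue measure for the remainder on the complementary subspaces. The weight is $\prod_{i\le r<j}(\sigma_i^2-\sigma_j^2)$, and the constraint is $\sigma_{r+1}<\sigma_r$.

Apply this splitting to the joint density of $(X,Z)$. Given $[X]_r$, the matrix $X_0$ is an affine function of the remainder and $Z$. Conditioning on it restricts the density to an affine subspace parametrised by $Z'$, on which the density of $X_0$ is constant. This proves (7).

Define
$$\Gamma_i=L^\top(\sigma_i-Y)^{-1}L,\qquad0\prec\Gamma_i\preceq\Gamma:=\Gamma_r .$$
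By the Schur complement formula, $\Gamma^{-1}=D'-W(Z')$, where $D'$ is $\mathcal S$-measurable and has positive definite diagonal blocks. The set $\Omega$ is bounded and convex, and the density (7) vanishes on its boundary.

**Integration by parts.** Let $\tau_1,\tau_2>0$ be $\mathcal S$-measurable, with finitely many possible values given $X_0$. Set
$$J_a=(I+\tau_a\Gamma_{aa})^{-1},\qquad\Pi_a=I-J_a,\qquad\eta=J_1Z'J_2,\qquad K_i=\Gamma_i^{1/2}W(\eta)\Gamma_i^{1/2}.$$
Write $\mathrm D\eta$ for the derivative of $\eta$ with respect to $Z'$, and put
$$\delta=\langle\eta,\nabla\Theta\rangle-\operatorname{div}\eta=\langle\eta,Z'\rangle+\sum_{i\le r}\operatorname{tr}K_i-\operatorname{tr}\mathrm D\eta .$$

Both $\eta$ and $\delta$ are smooth up to $\partial\Omega$. Indeed, $M_a=\Gamma_{aa}^{-1}$ is polynomial in $Z'$ and positive semidefinite on $\overline\Omega$, while
$$J_a=M_a(M_a+\tau_a)^{-1},\qquad\Gamma_{21}J_1=-(D'_{22})^{-1}(D'_{21}-Z'^\top)(M_1+\tau_1)^{-1}.$$
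For $i<r$, the matrix $\Gamma_i$ is itself smooth on $\overline\Omega$.

There are thus no boundary terms, and
$$\mathbf E[\delta|\mathcal S]=0,\qquad\mathbf E[\xi\delta|\mathcal S]=2\,\mathbf E[\langle\eta,Z'\rangle|\mathcal S],$$
$$\mathbf E[\delta^2|\mathcal S]=\mathbf E\Big[\|\eta\|_F^2+\sum_i\operatorname{tr}K_i^2+\operatorname{tr}(\mathrm D\eta)^2\,\Big|\,\mathcal S\Big].$$
The last line is the classical Bochner identity. It follows from $\mathbf E[\delta^2|\mathcal S]=\mathbf E[\langle\eta,\nabla\delta\rangle|\mathcal S]$ and
$$\langle\eta,\nabla\delta\rangle=\nabla^2\Theta(\eta,\eta)+\operatorname{tr}(\mathrm D\eta)^2-e^{\Theta}\operatorname{div}\big(e^{-\Theta}\,\mathrm D\eta[\eta]\big).$$

Combining these three identities with $\mathbf E\xi^2=\mathbf E\|Z\|_F^2+pq$, we obtain
$$\mathbf E\big(\mathbf E[\xi|\mathcal S]\big)^2\le\mathbf E(\xi-\delta)^2=\mathbf E\,\mathcal I,$$
where
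$$\mathcal I=\|Z''\|_F^2+\|Z'-\eta\|_F^2+pq-p'q'+\operatorname{tr}(I-\mathrm D\eta)^2+\sum_i(2\operatorname{tr}K_i+\operatorname{tr}K_i^2).$$
The estimates below bound $|\delta|$ by a constant, depending on $p,q,\tau$, times $1+\|Z\|^2$. All these expectations therefore exist. We may also take $\eta=0$ on any event in $\mathcal S$, and there $\mathcal I=\|Z\|_F^2+pq$.

**Bounding $\mathcal I$.** Put $b=r+\|\Pi_1\|_F^2+\|\Pi_2\|_F^2$ and $\bar\tau=\sqrt{\tau_1\tau_2}$. First,
$$\|Z''\|_F^2\le2r\|Z\|^2,\qquad\|Z'-\eta\|_F^2\le2b\|Z\|^2,\qquad pq-p'q'\le2rq .$$

Let $J=\operatorname{diag}(J_1,J_2)$, $\widehat Z=J_1^{1/2}Z'J_2^{1/2}$ and $\widehat\Gamma=\tau^{1/2}J^{1/2}\Gamma J^{1/2}\tau^{1/2}$. The matrix $\widehat\Gamma$ is positive semidefinite with diagonal blocks $\Pi_1,\Pi_2$, so $\|\widehat\Gamma\|_F^2\le4b$. Since $\Gamma_i\preceq\Gamma$,
$$\operatorname{tr}K_i^2\le\operatorname{tr}(\Gamma W(\eta))^2=\bar\tau^{-2}\operatorname{tr}(\widehat\Gamma W(\widehat Z))^2\le4b\|Z\|^2/\bar\tau^2 .$$
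Also $2\operatorname{tr}K_i\le2q+\operatorname{tr}K_i^2$.

The derivative of $\Gamma$ in direction $E$ is $\Gamma W(E)\Gamma$. Conjugating by the map $E\mapsto J_1^{1/2}EJ_2^{1/2}$ shows that $I-\mathrm D\eta$ is similar to
$$E\ \mapsto\ \Pi_1E+J_1E\Pi_2+\bar\tau^{-1}\big(\widehat\Gamma W(E)\widehat\Gamma\big)_{11}\widehat Z+\bar\tau^{-1}\widehat Z\big(\widehat\Gamma W(E)\widehat\Gamma\big)_{22}.$$
The maps $E\mapsto PEQ$ and $E\mapsto PE^\top Q$ have Hilbert-Schmidt norm $\|P\|_F\|Q\|_F$. The trace of a square is invariant under similarity, and is at most the squared Hilbert-Schmidt norm. Hence $\operatorname{tr}(I-\mathrm D\eta)^2\lesssim qb+\|Z\|^2b^2/\bar\tau^2$. Altogether,
$$\mathcal I\ \lesssim\ (q+\|Z\|^2)\Big(b+\frac{b^2}{\tau_1\tau_2}\Big). \tag{8}$$

**Comparison with a fixed level.** Let $L_0=\operatorname{diag}(A,B)$. For a level $t>0$, the Schur complement formula gives
$$L_0^\top(t-W(X))^{-1}L_0=M^{-1},\qquad M=D(t)-W(Z).$$
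Here $D(t)$ is independent of $Z$, rational in $t$, and positive definite for large $t$. We exclude the finitely many $t$ at which the eliminated block, $D(t)$, or a diagonal block of $D(t)$ is singular. Then $M$ is almost surely invertible.

By additivity of inertia, the number of singular values of $X$ above $t$ is $N=N_0+\operatorname{neg}M$, where $N_0$ does not depend on $Z$. If $\mathbf P(\sigma_r\le t)\ge\varepsilon>0$, it follows that $N_0\le r$ and $\mathbf P(\operatorname{neg}M\le r)\ge\varepsilon$.

Suppose now that $\sigma_r>t$. The map $L^\top$ annihilates $(u_i,\pm v_i)$ for $i\le r$. Summing over the other eigenpairs $(\lambda_j,z_j)$ of $W(X)$, we have
$$\Gamma=\sum_j\frac{L^\top z_jz_j^\top L}{\sigma_r-\lambda_j}.$$
The compression of $M^{-1}$ to $\mathcal U\oplus\mathcal V$ is the same sum with $t$ in place of $\sigma_r$. Its coefficients are larger, except in at most $N$ terms. Weyl's inequalities and Cauchy interlacing give $\|\Pi_a\|_F^2\le N+\nu(M_\tau)$, and therefore
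$$b\le3r+4\nu(M_\tau)\qquad\text{on }\{\sigma_r>t\}. \tag{9}$$

**Choice of levels.** The gradient of $\sigma_r$ in $Z$ is $A^\top u_rv_r^\top B$, which is almost surely nonzero because $X$ has a density. So $\sigma_r$ has no atoms given $X_0$.

Let $j_*\ge1$ be the largest $j$ with $\rho_j:=C_0r2^{(j+1)/8}\le p/4$. For $1\le j\le j_*$, choose a level $t_j$, not excluded above, with
$$2^{-j-1}\le\mathbf P(\sigma_r\le t_j)\le2^{-j}.$$
Let $\mathcal A_j\in\mathcal S$ be the event that $j$ is the first index with $\sigma_r>t_j$. It has probability at most $2^{1-j}$. On it, use the pair $\tau$ that Lemma 6 provides at level $t_j$. By (8), (9) and Hölder's inequality with exponents $2,6,3$,
$$\mathbf E[\mathcal I\,1_{\mathcal A_j}]\lesssim2^{-j/2}q\big(\rho_j+\rho_j^{2/3}p^{1/3}\big)\lesssim2^{-5j/12}\,q\,r^{2/3}p^{1/3}.$$
The remaining event has probability at most $2^{-j_*}\lesssim(r/p)^8$. There we take $\eta=0$, which contributes $O(pq(r/p)^4)$. Summing proves (3). ■

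### A.2 Proof of Lemma 6

We follow the resolvent along a characteristic of matrix Brownian motion, a method used by Huang and Landon (2019) and von Soosten and Warzel (2019). We bound the errors in terms of a smoothed eigenvalue count which the flow nearly conserves. This avoids both regularity assumptions on $D$ and logarithmic losses.

**Notation.** Let $M$ be symmetric, and let $w=(w_1,w_2)$ be a complex pair with $y_a=\operatorname{Im}w_a>0$. Put
$$G=(M-w)^{-1},\qquad g_a=\operatorname{tr}G_{aa},\qquad v_a=\operatorname{Im}g_a>0,\qquad S=y^{-1/2}(M-\operatorname{Re}w)y^{-1/2}.$$
Then $U:=y^{1/2}Gy^{1/2}=(S-\mathrm i)^{-1}=\Phi+\mathrm i\Psi$, where $\Psi=(I+S^2)^{-1}$ and $\Phi=S\Psi$. In particular $y_av_a=\operatorname{tr}\Psi_{aa}$ and $y_a|g_a|\le q$. Define
$$s=\operatorname{tr}\Psi^{3/2},\qquad Q=\operatorname{tr}f(S),\qquad f(\mu)=\int_\mu^\infty\frac{2\,dx}{(1+x^2)^2}.$$
For $\mu=\cot\vartheta$ with $0<\vartheta<\pi$, we have $f(\mu)=\vartheta-\sin\vartheta\cos\vartheta\ge\frac23\sin^3\vartheta$. It follows that, with a continuous branch of the logarithm,
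$$Q=-\operatorname{Im}\log\det(M-w)-\sum_ay_a\operatorname{Re}g_a,\qquad s\le\tfrac32Q. \tag{10}$$
The integral formula for $f$ also gives
$$Q\le\pi\,\nu(S),\qquad\nu(S)\le Q+\operatorname{tr}\Psi. \tag{11}$$

**The starting point.** Bars denote these quantities at $M=D$ and $w=\bar w$, where
$$\bar w_1=\mathrm i\tau_1+\bar g_2,\qquad\bar w_2=\mathrm i\tau_2+\bar g_1. \tag{12}$$
Helton et al. (2007) show that $-G^{-1}=T+\mathcal L(G)$ has exactly one solution with $\operatorname{Im}G\succ0$, whenever $\operatorname{Im}T\succ0$ and the linear map $\mathcal L$ preserves positivity. Taking $T=\mathrm i\tau-D$ and $\mathcal L(G)=\operatorname{diag}(g_2I,g_1I)$, we see that (12) has a unique solution for each $\tau$. By uniqueness and the bounds $|\bar g_a|\le q/\tau_a$, it is continuous in $\tau$.

Fix $\rho\in[\rho_0,p/4]$ and an absolute constant $\Lambda\ge1$, to be chosen below. We claim that some $\tau$ satisfies
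$$\tau_1\bar v_1=\tau_2\bar v_2=R,\qquad R:=\min(\rho+\bar Q/\Lambda,\ p/4). \tag{13}$$
By the Poincaré-Miranda theorem, it suffices that $\tau_a\bar v_a-R$ be negative for small $\tau_a$ and positive for large $\tau_a$, uniformly in the other coordinate. We check this for $a=1$; the other case is the same.

If $\tau_1\to0$ with $\tau_1\bar v_1\ge\rho$, then $\bar y_2\ge\bar v_1\to\infty$. Hence $\bar g_2\to0$ and $\bar w_1\to0$. The Schur complement formula gives $\bar G_{11}\to D_{11}^{-1}$, contradicting $\bar v_1\to\infty$.

If $\tau_1\to\infty$, then $\bar g_1\to0$, so $\operatorname{Re}\bar w_2\to0$. Thus $(D_{22}-\bar w_2)^{-1}$ and $\bar G_{22}$ stay bounded. It follows that $\bar w_1=\mathrm i\tau_1+O(1)$ and $\tau_1\bar v_1\to p>R$. This proves the claim.

Put $V=\bar v_1\bar v_2$. By (12) and (13), $R+V=\operatorname{tr}\bar\Psi_{11}\le p$. Hölder's inequality for Schatten norms and (10) give
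$$V\le p^{1/3}\bar s^{\,2/3}\lesssim p^{1/3}\bar Q^{2/3},\qquad\text{while}\qquad\tau_1\tau_2=R^2/V. \tag{14}$$

**The flow.** Let $Z_t$ be a standard matrix Brownian motion with $Z_1=Z$, and write $W_t=W(Z_t)$. Evaluate all quantities at $D-W_t$ and $w(t)$, where
$$w(0)=\bar w,\qquad dw_1=-g_2\,dt,\qquad dw_2=-g_1\,dt.$$
Let $G^o$ denote $G$ with its diagonal blocks set to zero. Since $dW\,G\,dW=(\mathcal L(G)+G^o)\,dt$, Itô's formula gives
$$dG=G\,dW\,G+GG^oG\,dt,$$
$$d\log\det(D-W_t-w)=-\operatorname{tr}(G\,dW)+\big(g_1g_2-\tfrac12\operatorname{tr}GG^o\big)dt.$$
In (10), the term $\operatorname{Im}(g_1g_2)$ cancels against the derivatives of the $y_a$. Using $\Phi^2+\Psi^2=\Psi$, we obtain
$$y_a\,dg_a=\frac{\operatorname{tr}(U\,dW\,U)_{aa}}{\sqrt{y_1y_2}}+\frac{\operatorname{tr}(UU^oU)_{aa}}{y_1y_2}\,dt,$$
$$dQ=\frac{2\operatorname{tr}(\Psi^2dW)}{\sqrt{y_1y_2}}+\frac{2\operatorname{tr}(\Psi^2\Phi^o+\Phi\Psi\Psi^o)}{y_1y_2}\,dt.$$
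Now $|U|=\Psi^{1/2}\preceq I$, and the map $G\mapsto G^o$ contracts Schatten norms. In both equations, the absolute drift and the quadratic variation are therefore $O(s\,dt/(y_1y_2))$.

The reference path $\bar w(t)=\bar w-t(\bar g_2,\bar g_1)$ ends at $\mathrm i\tau$ when $t=1$. Along it,
$$\bar v_a\operatorname{Im}\bar w_a(t)=h(t):=R+(1-t)V.$$
Set $e_a=(g_a-\bar g_a)/\bar v_a$, and stop the flow as soon as one of the following fails:
$$|e_a|<\tfrac12,\qquad|w_a-\bar w_a(t)|<\tfrac12\tau_a,\qquad|Q-\bar Q|<R. \tag{15}$$
Until then, $y_a\bar v_a\asymp h$ and $dt/(y_1y_2)\asymp|dh|/h^2$.

Moreover $s\lesssim\Lambda R$ until stopping. If $R<p/4$, this follows from (10), since $\bar Q\le\Lambda R$. If $R=p/4$, it follows from $s\le\operatorname{tr}\Psi\lesssim h\le p$.

Apply the Burkholder-Davis-Gundy inequality to the stopped processes. With constants depending on $\Lambda$,
$$\Big\|\sup_{t'\le t}|e_a(t')|\Big\|_{L^8}\lesssim\frac R{h(t)^2}+\frac{R^{1/2}}{h(t)^{3/2}}\lesssim\frac{R^{1/2}}{h(t)^{3/2}},\qquad\big\|\sup|Q-\bar Q|\big\|_{L^8}\lesssim1 .$$
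Also $\bar v_1|w_1-\bar w_1(t)|\le\int|e_2|\,|dh|$, whose $L^8$ norm is $\lesssim\int_R^\infty R^{1/2}h^{-3/2}dh=2$. The same holds for $w_2$.

Recall that $\tau_a\bar v_a=R\ge\rho$. By Markov's inequality, the event $\mathcal B_\rho$ that (15) holds throughout $[0,1]$ satisfies
$$\mathbf P(\mathcal B_\rho^c)\le C(\Lambda)\rho^{-8}. \tag{16}$$
We choose $C_0$ so that $C_0^8\ge3C(\Lambda)$. The right side of (16) is then at most $\varepsilon/3$.

**The endpoint.** On $\mathcal B_\rho$, at time $1$, we have $|\operatorname{Re}w_a|\le\tau_a/2\le y_a\le3\tau_a/2$ and $\operatorname{tr}\Psi\le5R$. By the theorems of Ostrowski and Weyl (Horn and Johnson, 1985), the ordered eigenvalues $\mu'_j$ of $S$ and $\mu_j$ of $M_\tau$ satisfy $|\mu'_j-c_j\mu_j|\le1$ for some $c_j\in[2/3,2]$. With (11), this gives
$$Q\lesssim\nu(M_\tau)\lesssim\operatorname{neg}M+R,\qquad\nu(M_\tau)\lesssim Q+R,$$
with constants that do not depend on $\Lambda$.

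Some outcome in $\mathcal B_\rho$ has $\operatorname{neg}M\le r\le R$. Hence $\bar Q\le C_1R$, where $C_1\ge1$ does not depend on $\Lambda$. Choosing $\Lambda=2C_1$ in (13) gives $R\le2\rho$. Together with (14), this yields
$$\tau_1\tau_2\gtrsim\rho^{4/3}p^{-1/3},\qquad\nu(M_\tau)\lesssim\rho\quad\text{on }\mathcal B_\rho. \tag{17}$$

We also need a lower bound. For fixed $M$, the value of $\operatorname{Im}g_a$ at $\mathrm i\tau+z(w(1)-\mathrm i\tau)$ is positive and harmonic in $|z|<2$. Harnack's inequality gives
$$\operatorname{tr}\big((I+M_\tau^2)^{-1}\big)_{aa}\ge\tau_av_a/3\ge\rho/6\quad\text{on }\mathcal B_\rho. \tag{18}$$

**Moments.** Now let $\tau$ be the pair constructed for $\rho_0$, and $\tau'$ the pair for $\rho$. We claim that if $\tau'_a\le\tau_a$ for some $a$, then $\rho\lesssim\rho_0$.

Take an outcome in $\mathcal B_{\rho_0}\cap\mathcal B_\rho$ with $M$ invertible. By (17), $N:=\operatorname{neg}M\lesssim\rho_0$. Let $F$ be the positive part of $M_{\tau'}^{-1}$, and let $\widetilde F=F(I+F)^{-1}$. By (18) and the Cauchy-Schwarz inequality,
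$$\rho/6\le N+2\operatorname{tr}(\widetilde F^2)_{aa}\le N+2\|\widetilde F\|_F\|\widetilde F_{aa}\|_F .$$
Here $\|\widetilde F\|_F^2\le\nu(M_{\tau'})\lesssim\rho$. Further, $\widetilde F_{aa}\preceq I$ and $\widetilde F_{aa}\preceq F_{aa}$, and $F_{aa}$ differs from $(\tau'_a/\tau_a)(M_\tau^{-1})_{aa}$ by a matrix of rank at most $N$. Interlacing gives $\|\widetilde F_{aa}\|_F^2\le N+2\nu(M_\tau)\lesssim\rho_0$. Thus $\rho\lesssim\rho_0+\sqrt{\rho\rho_0}$, which proves the claim.

For $C\rho_0\le\rho\le p/4$, with $C$ large, we therefore have $\tau'\succeq\tau$. Ostrowski's theorem then gives $\nu(M_\tau)\le\nu(M_{\tau'})\lesssim\rho$ on $\mathcal B_\rho$.

Finally, changing $Z$ changes $M_\tau$ by rank at most $2p$, and so changes $\nu(M_\tau)$ by at most $2p$. By (17), $\nu(M_\tau)\lesssim p$ for every outcome. It now follows from (16) that
$$\mathbf P\big(\nu(M_\tau)>C'\rho\big)\lesssim\rho^{-8}\qquad\text{for all }\rho\ge\rho_0,$$
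with $C'$ absolute. Integrating this tail gives the $L^6$ bound, and (17) gives the bound on $\tau_1\tau_2$. ■

### A.3 Proof of Lemma 7

We use the bounds $\sqrt q-\sqrt p\le\mathbf E\sigma_p\le\mathbf E\sigma_1\le\sqrt q+\sqrt p$ (Davidson and Szarek, 2001). Since $F_r(Z)\ge(r/p)\|Z\|_F^2/\|Z\|$, they imply $\mathbf EF_r\gtrsim r\sqrt q$. It remains to show that $\operatorname{var}F_r\lesssim r^{4/3}p^{-1/3}$.

The ordered singular values have density proportional to
$$\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{q-p}e^{-\sigma_i^2/2}.$$
The Hessian of its negative logarithm dominates the quadratic form
$$\mathcal Q(h)=\sum_ih_i^2+\sum_{i<j}\frac{(h_i-h_j)^2}{(\sigma_i-\sigma_j)^2}.$$

**Gaps.** We first prove that
$$\|\sigma_1-\sigma_j\|_{L^2}\lesssim j^{2/3}p^{-1/6}. \tag{19}$$
This gap is nonnegative and has a log-concave law, so its $L^2$ norm is at most a constant times its mean. For $j>p/8$, the bounds above suffice.

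For $j\le p/8$, we use test vectors in the bidiagonal model, in the manner of Ledoux and Rider (2010). The singular values of $Z$ have the same law as those of a $p\times p$ bidiagonal matrix $T$ with independent entries (Silverstein, 1985). Its diagonal is $\chi_q,\dots,\chi_{q-p+1}$, and its subdiagonal is $\chi_{p-1},\dots,\chi_1$.

Let $\ell=\lfloor(p/j)^{1/3}\rfloor$. Among the first $j(\ell+1)\le p/2$ indices, take $j$ intervals of length $\ell$, separated by single indices. On each, place a unit vector $x$ with entries proportional to $\sin(\pi i/(\ell+1))$. The compression of $T$ to these vectors is diagonal, so $\sigma_j\ge\min_xx^\top Tx$.

We have $\sum_ix_ix_{i+1}=\cos(\pi/(\ell+1))$, $\mathbf E\chi_d\ge\sqrt{d-1}$ and $\operatorname{var}\chi_d\le1$. Therefore
$$\mathbf E\,x^\top Tx\ge\sqrt q+\sqrt p-O\big(j\ell/\sqrt p+\sqrt p/\ell^2\big),\qquad\operatorname{var}(x^\top Tx)\lesssim1/\ell .$$
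Taking the minimum of $j$ such variables costs $O(\sqrt{j/\ell})$ in expectation. All three error terms are $O(j^{2/3}p^{-1/6})$, which proves (19).

**Variance.** For a strictly log-concave density $e^{-\Theta}$, the inequality of Brascamp and Lieb (1976) states that $\operatorname{var}F\le\mathbf E\langle\nabla F,(\nabla^2\Theta)^{-1}\nabla F\rangle$. Writing $\bar h_j$ for the mean of $h_1,\dots,h_j$, we get
$$\operatorname{var}F_r\le r^2\,\mathbf E\sup_{\mathcal Q(h)\le1}\bar h_r^2 .$$
If $\mathcal Q(h)\le1$ and $j\le j'$, the Cauchy-Schwarz inequality gives
$$|\bar h_p|\le p^{-1/2},\qquad|\bar h_j-\bar h_{j'}|\le\frac1{jj'}\sum_{i\le j,\ i'\le j'}|h_i-h_{i'}|\le\frac{\sqrt2\,(\sigma_1-\sigma_{j'})}{j}.$$
Telescope from $j=r$ to $p$ in steps $j'=\min(2j,p)$, and apply (19). This yields
$$\sqrt{\operatorname{var}F_r}\lesssim r\Big(p^{-1/2}+\sum_{i\ge0}(2^ir)^{-1/3}p^{-1/6}\Big)\lesssim r^{2/3}p^{-1/6}.\qquad■$$
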